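# Exact Multilevel Splitting for Nonlinear Stochastic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel splitting is unbiased provided that each particle is stopped exactly on a level and restarted from its state there. For a nonlinear stochastic PDE this state is an entire random field, observed at a hitting time. We show that the idealised algorithm can nevertheless be run in finitely many operations, with no error in time, in space or at the barriers. The result holds for semilinear parabolic systems with additive noise, including the Allen–Cahn and two-dimensional Navier–Stokes equations, and for reaction co-ordinates depending on finitely many Fourier modes. The cost of a particle is polynomial in its age, the number of levels and the inverse noise intensity. Hitting times, and point values of hitting states, are available to $k$ binary digits at cost polynomial in $k$.

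## 1 Introduction

Many rare events of physical interest are transitions of a random field, such as the reversal of a magnet or a change of regime in a turbulent flow. The usual model is a nonlinear stochastic partial differential equation (SPDE). Given disjoint sets of states $A$ and $B$, with hitting times $\tau_A$ and $\tau_B$, one wishes to estimate

$$p=\mathbb P(\tau_B<\tau_A)\ll1 .$$

*Multilevel splitting* (MLS), which dates from Kahn and Harris (1951), places levels between $A$ and $B$ and replicates the trajectories which reach them. Versions of it have been applied to the stochastic Allen–Cahn equation (Bréhier et al., 2015; Rolland et al., 2016) and to turbulent jets (Bouchet et al., 2019). These computations discretise the equation, so the probability they estimate is that of a different process.

Hodgson et al. (2021) remove the discretisation bias for finite-dimensional diffusions which admit *$\varepsilon$-strong simulation*, that is, refinable approximation with almost sure error bounds (Beskos et al., 2012; Pollock et al., 2016; Blanchet et al., 2017). They refine a path near a barrier until the crossing is settled. Their method does not yield hitting times or states, so they treat standard MLS as an idealisation and split at a later time instead. They give no bound on the cost, and they point to greater efficiency and broader classes of processes as directions for further work.

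In finite dimensions, exit times of scalar diffusions can be sampled exactly (Herrmann and Zucca, 2019). Elliptic multivariate diffusions can be sampled exactly at fixed times (Blanchet and Zhang, 2020), and Blanchet et al. (2026) have recently achieved this at finite expected cost. For nonlinear SPDEs, recent schemes (Djurdjevac et al., 2024; Anzeletti et al., 2026) improve on the order barriers of Davie and Gaines (2001), but their cost remains a power of the inverse error. We know of no published method which decides a barrier crossing of a nonlinear SPDE exactly.

This paper shows that idealised MLS can itself be run for such equations. Theorem 1 gives a terminating algorithm whose particle system has exactly the idealised law. With $m$ levels and noise intensity $\sigma$, a particle of age $T$ costs at most $Z(1+T)^C$ operations. The moments of $Z$ are polynomial in $m$, $1/\sigma$ and the logarithm of the number of offspring per split. In the usual small-noise tuning $m$ and $\sigma^{-2}$ are of order $\log(1/p)$, and this factor is then polynomial in $\log(1/p)$.

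The main new ingredient is a *causal* expansion of the solution. We expand the Gaussian noise and the effect of the nonlinearity in a single redundant family of localised functions. The redundancy lets us arrange that each coefficient is normal, with a mean determined by the solution before the corresponding function becomes non-zero. At fine scales these means are small, so most coefficients can be sampled without looking at the solution. A second ingredient is that restarting at a hitting time loses only an additive number of digits, so that restarts can be chained.

Several tools are borrowed. The spatial frame is of the type in Frazier and Jawerth (1990). Drawing the unusually large coefficients first is the record-breaker method of Blanchet et al. (2017). The Poisson rejection step comes from Beskos et al. (2006), in a form close to the first-order rejection sampler described by Chen et al. (2026). We also use randomised telescoping (Rhee and Glynn, 2015), a subcritical exploration of ancestors (Ferrari et al., 2002), and the selective refinement of Hodgson et al. (2021).

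In Sect. 2 we specify the equation, the idealised algorithm and the cost model. In Sect. 3 we construct the exact algorithm and prove Theorem 1. In Sect. 4 we verify the assumptions for the Allen–Cahn and Navier–Stokes equations. Section 5 discusses limitations.

## 2 Background

This section fixes the problem and the sense in which costs will be bounded.

### 2.1 The Equation

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with normalised Lebesgue measure, and let $\mathcal L=1-\Delta$. We consider fields $u(t):\mathbb T\to\mathbb R^{d'}$ satisfying

$$du=\big[-\mathcal Lu+\Pi\mathcal Bf(u)\big]dt+\sigma\Pi\mathcal L^{-\theta/2}dW,\qquad \mathcal Bf(u)=f_0(x,u)+\sum_{i=1}^d\partial_i\big[f_i(x,u)\big].\tag{1}$$

Here $W$ is a cylindrical Wiener process on $L^2(\mathbb T;\mathbb R^{d'})$ and $0<\sigma\le1$. The operator $\Pi$ is either the identity or, when $d'=d$, the projection onto divergence-free fields of mean zero. The function $f=(f_0,\dots,f_d)$ is smooth, and it and each of its derivatives is bounded by a known polynomial in $|u|$. The initial state $u_0=\Pi u_0$ is a trigonometric polynomial. We require

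$$\alpha:=1+\theta-d/2>0,$$

which says that $z(t)=\int_0^te^{-(t-s)\mathcal L}\Pi\mathcal L^{-\theta/2}dW(s)$ is a function. Space-time white noise in one dimension is included.

Fix a non-integer $\eta$ with $\max(\alpha-1,0)<\eta<\alpha$, and write $\|\cdot\|_\eta$ for the norm of the Hölder space $C^\eta$. Solutions are understood in the mild sense:

$$u(t)=e^{-t\mathcal L}u_0+\sigma z(t)+\mathcal K[f(u)](t),\qquad \mathcal Kb(t)=\int_0^te^{-(t-s)\mathcal L}\Pi\mathcal Bb(s)\,ds .$$

We use the standard composition and smoothing estimates, valid for any non-integers $0<\eta\le\eta'$ and some $\kappa=\kappa(\eta)\ge1$:

$$\|f(v)\|_\eta\le C(1+\|v\|_\eta)^\kappa,\qquad \|e^{-t\mathcal L}\Pi\mathcal Bb\|_{\eta'}\le Ce^{-t/2}t^{-(1+\eta'-\eta)/2}\|b\|_\eta.\tag{2}$$

We take $\kappa$ large enough to bound the growth of $\partial_uf$ as well. The map $v\mapsto f(v)$ is locally Lipschitz on $C^\eta$. Hence there is a pathwise unique local solution, which is a measurable function of $(u_0,z)$ and is strong Markov.

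**Assumption 1** The solution is global, and $\big\|\sup_{t\le T}\|u(t)\|_\eta\big\|_{L^q}\le(2qT/\sigma)^C$ for all $q,T\ge1$.

### 2.2 Multilevel Splitting

Let $P$ be the orthogonal projection onto the space $\mathcal E$ of trigonometric polynomials of some fixed maximal degree in the range of $\Pi$. Give $\mathcal E$ the $L^2$ norm. The *reaction co-ordinate* is $\xi(u)=g(Pu)$, where $g:\mathcal E\to\mathbb R$ is 1-Lipschitz. For levels $z_A<\xi(u_0)<z_1<\dots<z_m$, put $A=\{\xi\le z_A\}$ and $B=\{\xi\ge z_m\}$. The process $Pu$ is not in general Markov, so a restart requires the whole field.

**Assumption 2** Almost surely $\tau_A\wedge\tau_B<\infty$. There is $c_g\in(0,1]$ such that, for $0<r\le c_g$, the closed ball of radius $r$ about $x\in\mathcal E$ contains:

- a point where $g\le g(x)-c_gr$, if $|g(x)-z_A|\le c_g$;
- a point where $g\ge g(x)+c_gr$, if $|g(x)-z_i|\le c_g$ for some $i$.

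*Idealised MLS* starts $N_0$ independent particles at $u_0$. At stage $i$, each particle runs until $\xi$ leaves $(z_A,z_i)$. The $N_i$ particles which leave through $z_i$ survive. Their offspring start from the exit states and evolve conditionally independently. There are two standard rules for the offspring.

- In *fixed splitting*, each survivor has $r_i$ offspring, and $\hat p=N_m/(N_0r_1\cdots r_{m-1})$.
- In *fixed effort splitting*, $N_0$ offspring choose parents uniformly among the survivors, and $\hat p=\prod_i(N_i/N_0)$.

These are Algorithms 1 and 2 of Hodgson et al. (2021), and both satisfy $\mathbb E\hat p=p$ (Amrein and Künsch, 2011). We write $N$ for the largest of $N_0$ and the $r_i$. The *age* of a particle is the time from $0$ to its exit, measured along its ancestral line.

### 2.3 Cost

We count real arithmetic, comparisons, integer parts, memory access, uniform draws, and evaluations of $f$, $g$, elementary functions, and the normal distribution function and its inverse.

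Constants $C,c>0$ may change from line to line. They depend on $d,d',\theta,\eta,f,u_0,P,c_g$, on $\xi(u_0)-z_A$, and on the constant in Assumption 1. They do not depend on $\sigma$, $m$ or $N$.

Given a parameter $\Lambda\ge2$, call a random variable $Z\ge0$ *tame* if $\|Z\|_{L^q}\le(q\Lambda)^C$ for all $q\ge1$. For a family of variables, the constant is understood to be uniform.

**Lemma 1**

*(a) Products and fixed powers of tame variables are tame, as are sums of at most $\Lambda^C$ of them.*

*(b) If $Z_1,Z_2,\dots$ are tame, so is $\sup_iZ_i/\log^C(i+2)$ for some $C$.*

*(c) If $Z_i$ is tame with parameter $i\Lambda$, and the random index $I$ is tame with parameter $\Lambda$, then $Z_I$ is tame with parameter $\Lambda$.*

**Proof** Part (a) follows from the inequalities of Hölder and Minkowski. For (b), comparison with the norm of order $q+\ell$ gives

$$\Big\|\max_{i\le2^\ell}Z_i\Big\|_{L^q}\le2\big((q+\ell)\Lambda\big)^C.\tag{3}$$

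Sum this over $\ell\ge1$ with weights $\ell^{-C-2}$. For (c), use $Z_I\le I^{C+2}\sum_ii^{-C-2}Z_i$. □

## 3 Exact Simulation of Rare Events

We first sample the solution over a unit time interval, called an *epoch* (Sects. 3.1–3.3). We then locate its exit time (Sect. 3.4), restart from the exit state (Sect. 3.5), and assemble the particle system (Sect. 3.6).

### 3.1 A Causal Expansion

Let $\mathcal D_0$ be the identity. For $n\ge1$ let $\mathcal D_n$ be the finite difference operator with symbol $\big(\sum_i(2-2\cos(2^{-n}\mathbf k_i))\big)^{\lceil\alpha\rceil}$. It uses boundedly many point values, and Taylor's formula gives

$$\|2^{n\eta}\mathcal D_nb\|_\infty\le C\|b\|_\eta .$$

Put $\omega(t)=\sqrt t\,(2+\log(1/t))$, which increases on $(0,1]$.

**Lemma 2** *There is a countable set of* sites *$j$, each with a level $|j|\in\mathbb N_0$, a frequency index $n\le|j|$, a birth time $t_j\in[0,1)$, a function $\varphi_j$ on $[0,1]\times\mathbb T$ vanishing for $t\le t_j$, and a linear functional $\mu_j$. There are at most $2^{C(\ell+1)}$ sites of level $\ell$. Fix a constant $a\ge1$ and put $a_j=a(1+|j|)$. For some $\gamma>0$ the following hold.*

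*(i) If the $\zeta_j$ are independent standard normals, then $\sum_j\zeta_j\varphi_j$ has the law of $z$. If $b\in L^\infty([0,1];C^\eta)$, then $\sum_j\mu_j(b)\varphi_j=\mathcal Kb$.*

*(ii) Either $\mu_j=0$, or*

$$\mu_j(b)=c_j\int v_j(y)\cdot2^{n\eta}\mathcal D_nb(y)\,\pi_j(dy),$$

*where $c_j=C2^{-\gamma|j|}$, $|v_j|\le1$, and $\pi_j$ is an explicit probability measure on $[0,t_j)\times\mathbb T$.*

*(iii) Suppose that $|Y_j|\le a_j$ except at finitely many sites, called* large. *Put $U=\sum_jY_j\varphi_j$ and $R_Y(t)=1+\sum_{j\text{ large},\,t_j<t}|Y_j|$. Then, for $s,s'\ge0$,*

$$\|U(t)\|_\eta\le CR_Y(t),\qquad |PU(t)-PU(t')|\le CR_Y(1)\,\omega(|t-t'|),$$

$$\|e^{-s\mathcal L}U(t)-e^{-s'\mathcal L}U(t')\|_\infty\le CR_Y(1)\big(|s-s'|+|t-t'|\big)^\gamma .$$

*(iv) For $k\ge1$ one can list, in $Ck^C$ operations, a set $S(t,x,k)$ of sites born before $t$, of level at most $Ck$, such that*

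$$\sum_{j\notin S(t,x,k)}a_j\big(|e^{-s\mathcal L}\varphi_j(t,x)|+|P\varphi_j(t)|\big)\le2^{-k}\qquad\text{for all }s\ge0 .$$

*The values $e^{-s\mathcal L}\varphi_j(t,x)$, $P\varphi_j(t)$ and $v_j(y)$ can be computed within $2^{-k}$ in $C(k+|j|)^C$ operations.*

**Proof** *Space.* Choose even functions $\chi_n$ on $\mathbb R^d$ with $\sum_{n\ge0}\chi_n^2=1$. Take $\chi_0$ supported in $\{|\mathbf k|\le2\}$, and $\chi_n=\chi(2^{-n}\cdot)$ for $n\ge1$, with $\chi$ supported in $\{1/2\le|\mathbf k|\le2\}$. The usual construction from $e^{-1/x}$ gives an explicit $\chi$ whose derivatives of order $i$ are bounded by $C^{i+1}(i!)^2$.

Let $\iota$ index pairs consisting of a point $x_\iota$ of the grid of mesh $2\pi2^{-n-3}$ on $\mathbb T$ and a co-ordinate vector $\mathbf e_\iota\in\mathbb R^{d'}$. Put

$$\chi_{n,\iota}(x)=2^{-(n+3)d/2}\sum_{\mathbf k\in\mathbb Z^d}\chi_n(\mathbf k)e^{\mathrm i\mathbf k\cdot(x-x_\iota)}\mathbf e_\iota .$$

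By discrete Fourier orthogonality, $\sum_\iota\chi_{n,\iota}\langle\chi_{n,\iota},\cdot\rangle$ is the Fourier multiplier $\chi_n^2$.

For $n\ge1$ let $\Omega_n\subset\mathbb C^d$ be the $c2^n$-neighbourhood of the support of $\chi_n$, with $c$ small. If the symbol of a multiplier $F$ is holomorphic and bounded by $1$ on $\Omega_n$, then

$$|F\chi_{n,\iota}(x)|\le C2^{nd/2}E_{n,\iota}(x),\qquad E_{n,\iota}(x)=\exp\big(-c(2^n|x-x_\iota|)^{1/2}\big).\tag{4}$$

Indeed, Cauchy's estimates give $F(2^n\cdot)\chi$ derivative bounds of the same form as those of $\chi$. Integration by parts bounds its Fourier transform by $Ce^{-c|y|^{1/2}}$, and Poisson summation gives (4).

This argument also evaluates $F\chi_{n,\iota}(x)$ within $2^{nd/2-k}$ in $Ck^C$ operations. Keep the terms of the Poisson sum with $|y|\le Ck^2$, and compute each by the trapezoidal rule of mesh $1/(Ck^2)$. The aliasing error is controlled by the same decay. For $n=0$ only boundedly many frequencies occur, and both statements need only a bound on $F$ at those frequencies.

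*Time.* Fix $\lambda>0$. For $I=[s_0,s_1]$ define a hat and a ramp by

$$\mathsf H_I(t)=\frac{\sinh(\lambda\operatorname{dist}(t,I^c))}{\sinh(\lambda|I|/2)},\qquad \mathsf R_I(t)=\frac{\sinh(\lambda(t-s_0))}{\sinh(\lambda|I|)}1_{I}(t)+e^{-\lambda(t-s_1)}1_{\{t>s_1\}}.$$

Normalise them by the respective factors $\big(\tanh(\lambda|I|/2)/2\lambda\big)^{1/2}$ and $\big((1-e^{-2\lambda|I|})/2\lambda\big)^{1/2}$.

Given a partition of $[0,\infty)$ into blocks, consider the normalised ramps of the blocks and the normalised hats of all their dyadic subintervals, the blocks included. Denote these functions by $\psi(t;\lambda)$. The functions $(\partial_t+\lambda)\psi$ are $e^{\lambda t}$ times the Haar system of the measure $e^{2\lambda t}dt$, so they form an orthonormal basis of $L^2(0,\infty)$. With $G(t,s)=e^{-\lambda(t-s)}1_{\{t>s\}}$, Parseval's identity gives

$$\sum_\psi\psi(t)\psi(t')=\int_0^\infty G(t,s)G(t',s)\,ds.\tag{5}$$

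Fix $n$ and put $h_r=2^{-r}4^{-n}$. For $r\ge0$, let *channel $r$* be this system for the partition with endpoints $0$ and $h_r+ih_0$, $i\ge0$.

We next expand $G(\cdot,s)$ using only functions born after $s$. Let $s_r$ be the smallest multiple of $h_r$ greater than $s$, and put

$$G_r(t,s)=e^{-\lambda(s_r+h_r-s)}\,\mathsf R_{[s_r,s_r+h_r]}(t).$$

Then $G_r=0$ for $t\le s_r$, and $G_r=G$ for $t\ge s_r+h_r$. Hence $G_r\to G$ boundedly.

For $r\ge1$, the function $(G_r-G_{r-1})(\cdot,s)$ is continuous and vanishes outside $(s_r,s_r+3h_r)$. On each cell of the grid $h_r\mathbb Z$ it lies in the span of $e^{\pm\lambda t}$. It is therefore a combination of the two hats of half-width $h_r$ centred at $s_r+h_r$ and $s_r+2h_r$, with its values at these points as coefficients.

A hat of half-width $h_r$ centred at an odd multiple of $h_r$ belongs to channel $0$. One centred at an even multiple belongs to channel $r$. The ramps occurring in $G_0$ belong to channel $0$. With these assignments, telescoping gives

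$$G(t,s)=\sum_{r}\ \sum_{\psi\text{ in channel }r}\psi(t;\lambda)\,\nu_\psi(s;\lambda),\tag{6}$$

where $\nu_\psi=0$ for the functions not used. If $\psi$ is used and has interval $I$ with left endpoint $t_\psi$, then $t_\psi\ge|I|/2$ and $\nu_\psi$ is supported in $[t_\psi-|I|,t_\psi)$.

*Sites.* A site is $j=(n,\iota,r,\psi)$, with $\psi$ in channel $r$ and $t_j:=t_\psi<1$. If $|I|=2^{-l}4^{-n}$, its level is $|j|=n+r+l$. The bound on the number of sites is immediate. With $w_r=(1-2^{-1/2})2^{-r/2}$, put

$$\varphi_j(t)=w_r^{1/2}\psi(t;\mathcal L)\Pi\mathcal L^{-\theta/2}\chi_{n,\iota},\qquad \mu_j(b)=w_r^{-1/2}\int_0^{t_j}\big\langle\nu_\psi(s;\mathcal L)\mathcal L^{\theta/2}\chi_{n,\iota},\mathcal Bb(s)\big\rangle ds .$$

Since $\sum_rw_r=1$ and $\sum_n\chi_n^2=1$, identity (5) gives the covariance required in (i). Identity (6) gives the second assertion of (i), frequency by frequency. The estimates below justify the rearrangements.

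*Estimates.* On $\Omega_n$ the symbol $\lambda=1+\mathbf k\cdot\mathbf k$ satisfies $|\arg\lambda|\le\pi/4$ and $c\le4^{-n}|\lambda|\le C$. The symbols of $\Pi$, $\mathcal D_n^{-1}$ and $e^{-s\mathcal L}$ are holomorphic and bounded there, uniformly in $s\ge0$.

The functions $\sinh(y)/y$, $\tanh(y)/y$ and $(1-e^{-y})/y$ have no zeros in $\{|\arg y|\le\pi/4,\ |y|\le C\}$. Consequently the normalising factors are holomorphic, with modulus comparable to $|I|^{1/2}$. Thus $|\nu_\psi|\le C|I|^{-1/2}$ and $|\psi(t)|\le C|I|^{1/2}E_\psi(t)$. Here $E_\psi=1_I$ for a hat, and $E_\psi(t)=e^{-c4^n(t-t_j)}1_{\{t>t_j\}}$ for a ramp. By (4),

$$|e^{-s\mathcal L}\varphi_j(t,x)|\le C2^{-r/4-l/2-\alpha n}E_\psi(t)E_{n,\iota}(x).\tag{7}$$

Each spatial derivative costs a factor $C2^n$. For fixed $(n,r,l)$, the sum of $E_\psi E_{n,\iota}$ over $\psi$ and $\iota$ is at most $C$. As $\eta<\alpha$, interpolation between integer orders gives the first bound in (iii).

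For the second bound, $P\varphi_j=0$ unless $n\le C$. For each $(r,l)$, boundedly many such sites contribute to a given increment, each by at most $C2^{-r/4-l/2}\min(1,2^l|t-t'|)$. Summing with weights $a_j$ gives $C\omega(|t-t'|)$.

For the third bound, $e^{-s\mathcal L}\varphi_j(t)$ is Lipschitz in $(s,t)$ with constant $2^{C(|j|+1)}$. Level $\ell$ therefore contributes at most $C\min\big(2^{-c\ell},2^{C\ell}(|s-s'|+|t-t'|)\big)$, and we sum over $\ell$. In all three bounds, a large site contributes at most $C|Y_j|$ times the stated modulus.

For (ii), write $\mu_j(b)=\int\tilde\mu_j\cdot2^{n\eta}\mathcal D_nb$ by moving $\mathcal B$ and $\mathcal D_n^{-1}$ onto $\chi_{n,\iota}$. By (4),

$$|\tilde\mu_j(s,x)|\le C2^{r/4-l/2-(1+\eta-\alpha)n}\cdot|I|^{-1}1_{[t_j-|I|,t_j)}(s)\,2^{nd}E_{n,\iota}(x).$$

If $\mu_j\ne0$ then $r\in\{0,l+1\}$, so the first factor is at most $C2^{-\gamma|j|}$. Under $\pi_j$, let $s$ be uniform on $[t_j-|I|,t_j)\cap[0,1]$, and let $x$ have density proportional to $\prod_i(1+2^n|x_i-x_{\iota,i}|)^{-2}$. Define $c_jv_j$ as the ratio of $\tilde\mu_j$ to the density of $\pi_j$.

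For (iv), take the sites born before $t$ with $|j|\le Ck$ and $2^n|x-x_\iota|\le Ck^2$. Require also $t\in I$ for a hat, and $4^n(t-t_j)\le Ck$ for a ramp. For large $C$ the spatial restriction is void whenever $P\varphi_j\not\equiv0$. The tail bound follows from (7), and the evaluation cost from the remark after (4). □

### 3.2 Sampling a Shifted Gaussian

Suppose that a *probe* returns a random value $V\in[-\rho,\rho]$ of unknown mean $\mu$, independently of other probes. We wish to sample $\mathcal N(\mu,1)$, and to use no probe at all with high probability when $\rho$ is small.

Let $\rho\le1$. A *trial* consists of a proposal $y$, with density proportional to $\exp(-y^2/2+\rho|y|)$, and a Poisson$(2\rho|y|)$ number of probes. Each probe carries a uniform variable $U$, and rejects the proposal if $2\rho U<\rho-V\operatorname{sgn}y$.

A *seed* is a list of independent trials, ending with the first trial which has no probe. It contains the random inputs of its probes, but not their values. Its *output* is the first proposal which is not rejected.

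For $\rho>1$, a seed consists of $i=\lceil\rho^2\rceil$ independent seeds for the bound $\rho/\sqrt i$, which use the values $V/\sqrt i$. Its output is the sum of their outputs divided by $\sqrt i$.

**Lemma 3** *The output has law $\mathcal N(\mu,1)$, and the number of probes is tame with parameter $2+\rho$. If $\rho\le1$, the expected number of probes is at most $C\rho$, and some proposal exceeds $x$ in modulus with probability at most $Ce^{-x^2/4}$.*

**Proof** Let $\rho\le1$. By Poisson thinning, $y$ is accepted with probability $\exp(-\rho|y|+\mu y)$. The output therefore has density proportional to $\exp(-y^2/2+\mu y)$.

A trial has no probe with probability at least $c$, so the number of trials has a geometric tail. The number of probes in one trial has mean at most $C\rho$ and a uniformly exponential tail. This gives tameness, and Wald's identity gives the last two assertions. The case $\rho>1$ follows by addition. □

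Call a seed with $\rho\le1$ at site $j$ *exceptional* if one of its proposals exceeds $a_j$ in modulus. The probability $\beta_j$ of this is a geometric sum of explicit Gaussian integrals. Put $\beta_j=0$ if $\rho>1$. Let $n_\ell$ be the number of sites of level $\ell$, and fix $a$ so large that $\beta_j\le2^{-|j|-2}/n_{|j|}$.

Given one independent seed at each site, the exceptional sites can be drawn before the seeds themselves. Draw a Poisson$(1)$ number of points. Give each point level $\ell$ with probability $2^{-\ell-1}$ and a uniform site $j$ of that level, and retain it with probability $-2^{\ell+1}n_\ell\log(1-\beta_j)$. The sites which receive a retained point have the required law.

A seed can then be drawn conditionally on its status. Draw trials until one has $|y|>a_j$ or has no probe. The preceding trials are independent of this last one. Replace the last one by a trial conditioned on $|y|>a_j$ in the exceptional case, and by one conditioned on $|y|\le a_j$ and no probe otherwise. Then complete the seed as usual. The cost and the number of probes are tame with parameter $2+|j|$.

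### 3.3 Sampling One Epoch

The input to an epoch consists of a state $u_*\in C^\eta$, a number $R_*\ge1+\|u_*\|_\eta$, and a rule which evaluates $e^{-t\mathcal L}u_*(x)$ to any requested accuracy. The input may be random, in which case we condition on it. We seek the solution in the form

$$u(t)=e^{-t\mathcal L}u_*+\sigma\sum_jY_j\varphi_j(t),\qquad0\le t\le1.\tag{8}$$

By Lemma 2(iii), the function $R(t)=R_*+CR_Y(t)$ satisfies $1+\|u(t)\|_\eta\le R(t)$.

Define $u^k(t,x)$ by restricting the sum in (8) to $S(t,x,k+2)$ together with the large sites born before $t$, and evaluating the result with numerical error at most $2^{-k-1}$. Then $|u^k-u|\le2^{-k}$. Both $u^k(t,x)$ and $R(t)$ depend only on sites born before $t$.

We now define the probes at a site $j$ with $\mu_j\ne0$. A probe draws $y\sim\pi_j$ and an integer $k\ge1$ with probability $2^{-k}$. Let $v_j^k$ be the computed value of $v_j$ within $2^{-k}$, and set

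$$F_k=v_j^k(y)\cdot2^{n\eta}\mathcal D_n\big[f(u^{k+\lceil n\eta\rceil})\big](y),\qquad F_0=0,\qquad V=\sigma^{-1}c_j2^k(F_k-F_{k-1}).$$

If $R(t_j)\le2^M$, then (2) and the growth bound on $\partial_uf$ give $|F_\infty|\le C2^{\kappa M}$ and $|F_k-F_\infty|\le C2^{\kappa M-k}$. Consequently, averaging over $(y,k)$,

$$\mathbb EV=\sigma^{-1}\mu_j(f(u)),\qquad|V|\le\rho_{j,M}:=C\sigma^{-1}2^{\kappa M-\gamma|j|}.\tag{9}$$

Put $\rho_{j,M}=0$ if $\mu_j=0$. Attach to every pair $(j,M)$, $M\ge1$, an independent seed for the bound $\rho_{j,M}$. Let $\mathcal C_M$ be the finite set of sites for which $\rho_{j,M}>1$ or this seed is exceptional. Outside $\mathcal C_M$, the output of the seed cannot exceed $a_j$ in modulus.

---

**Algorithm 1** Value of a site $j$ (stored once computed)

1. Put $M_j=\lceil\log_2R(t_j)\rceil$. Draw the seed of $(j,M_j)$, conditionally on whether it is exceptional.
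2. Compute the values of its probes, calling Algorithm 1 for the sites they require.
3. Return the output $Y_j$.

---

Algorithm 1 needs the large sites born before $t_j$. These are found by a sweep in time.

---

**Algorithm 2** Opening an epoch

1. Put $t=-1$ and $M=\lceil\log_2R(0)\rceil$. Draw $\mathcal C_M$.
2. While $\mathcal C_M$ contains a site born after $t$:

   (a) Advance $t$ to the earliest such birth time. Apply Algorithm 1 to the sites of $\mathcal C_M$ born at $t$, and record those which are large.

   (b) Put $M=\lceil\log_2R(t+)\rceil$. If $M$ has increased, draw $\mathcal C_M$.
3. Return the list of large sites.

---

**Proposition 1** *Suppose that the solution of (1) from $u_*$ almost surely exists on $[0,1]$. Then almost surely Algorithm 2 terminates, and Algorithm 1 then terminates for every site. The variables $\zeta_j=Y_j-\sigma^{-1}\mu_j(f(u))$ are independent standard normals, and (8) is the solution driven by $z=\sum_j\zeta_j\varphi_j$. Moreover*

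$$R(1)\le R_*+C\sum_j|\zeta_j|1_{\{|\zeta_j|>a_j/2\}}+C\sigma^{-C}\Big(1+\sup_{t\le1}\|u(t)\|_\eta\Big)^C.\tag{10}$$

**Proof** Fix $\bar M$ and consider a capped version, in which a site with $M_j>\bar M$ outputs an independent standard normal. Let $\mathcal C$ be the union of $\mathcal C_1,\dots,\mathcal C_{\bar M}$ and the set of sites at which this extra normal exceeds $a_j$ in modulus. Then $\mathcal C$ is almost surely finite, and only its members can be large.

*The recursion is finite.* Draw an arrow from $j$ to every member of the sets $S$ required by the seeds of $(j,1),\dots,(j,\bar M)$. Every site has finitely many arrows. By Lemmas 2(iv) and 3, their expected number is at most $C\bar M\rho_{j,\bar M}(1+|j|)^C\le1/2$ for all $j$ outside a finite deterministic set.

Birth times decrease strictly along arrows, so a path visits distinct sites, whose seeds are independent. From a given site, the expected number of paths of length $i$ avoiding the finite set is thus at most $2^{-i}$. Almost surely there is no infinite path.

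Now add arrows from each site to all earlier members of $\mathcal C$. A path can use only finitely many of these, so there is still no infinite path. By König's lemma each site has finitely many ancestors, and all the $Y_j$ are well defined.

*The law is correct.* Let $\mathcal G_j$ be generated by the randomness at sites $i\ne j$ with $t_i\le t_j$. It determines $M_j$, and also $u$ and all $u^k$ up to time $t_j$. The seeds at $j$ are independent of $\mathcal G_j$. By (9) and Lemma 3,

$$\zeta_j=Y_j-\sigma^{-1}\mu_j(f(u))1_{\{M_j\le\bar M\}}$$

is standard normal given $\mathcal G_j$. Every $\zeta_i$ with $i\ne j$ and $t_i\le t_j$ is $\mathcal G_j$-measurable. Ordering any finite set of sites by birth time shows that the $\zeta_j$ are independent.

*The cap can be removed.* Let $\bar u$ be the solution driven by $\sum_j\zeta_j\varphi_j$. Let $\bar R$ be the right side of (10) with $\bar u$ in place of $u$. It is finite, its law does not depend on $\bar M$, and $\bar R\ge R(0)$ if $C$ is large.

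Suppose $R(0)\le2^{\bar M}$, and put $t^*=\sup\{t\le1:R(t)\le2^{\bar M}\}$. Since $R$ is left-continuous, no site born at or before $t^*$ is capped. By Lemma 2(i), $u$ satisfies the mild equation on $[0,t^*]$, so $u=\bar u$ there.

A site born at or before $t^*$ therefore has $Y_j=\zeta_j+m_j$, where

$$|m_j|\le C\sigma^{-1}2^{-\gamma|j|}\Big(1+\sup_t\|\bar u(t)\|_\eta\Big)^\kappa .$$

If it is large, then

$$|Y_j|\le2|\zeta_j|1_{\{|\zeta_j|>a_j/2\}}+2|m_j|1_{\{|m_j|>1/2\}}.$$

Summing, and using the bound on the number of sites per level, gives $R(t^*+)\le\bar R$.

Hence $R(1)>2^{\bar M}$ implies $\bar R>2^{\bar M}$, whose probability tends to zero as $\bar M\to\infty$. On $\{R(1)\le2^{\bar M}\}$ the capped and uncapped algorithms coincide, and (10) holds. Letting $\bar M\to\infty$ proves all the assertions. □

The sum in (10) has independent terms. It has a finite exponential moment, because $\sum_je^{-ca_j^2}<\infty$.

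**Remark 1** The driving noise is defined from the solution, and is never computed. There is thus no conflict with lower bounds such as those of Davie and Gaines (2001), which concern recovery of the solution from prescribed samples of the noise.

### 3.4 Crossing a Two-sided Barrier

Consider an opened epoch with $z_A<\xi(u_*)<z_i$. Write $X=Pu$, and put

$$D(x)=\max\big(z_A-g(x),\,g(x)-z_i\big),\qquad\tau(\delta)=1\wedge\inf\{t:D(X(t))\ge\delta\}.$$

The exit time, truncated at $1$, is $\tau(0)$.

By Lemma 2(iii), $X$ has modulus of continuity $CR(1)\omega$. By Lemma 2(iv), we can compute $X(t)$ within $2^{-n/2}$ using $C(n+1)^C$ sites, the large sites, and a value of $Pu_*$ accurate to $2^{-n/2-1}$. For a dyadic interval $I$ of length $2^{-n}$, evaluating at its left endpoint gives a number $D_I$ with

$$\sup_{t\in I}|D(X(t))-D_I|\le\delta_n:=CR(1)(n+1)2^{-n/2}.$$

---

**Algorithm 3** Locating the exit

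Start with the list $\{[0,1]\}$ and $s^+=1$. Round $n=0,1,\dots$ is as follows.

1. If $n\ge1$, bisect every interval in the list.
2. Compute each $D_I$, and delete the intervals with $D_I<-\delta_n$.
3. If some $D_I\ge\delta_n$, set $s^+$ to the left endpoint of the first such $I$. Delete this interval and all later ones.
4. Let $s^-$ be the left endpoint of the first remaining interval, or $s^+$ if none remains.

---

**Lemma 4** *Suppose that $R(1)$ is tame with parameter $\Lambda\ge2/\sigma$. There is a tame $\Theta\ge1$ such that, after every round $n$, the list has at most $\Theta(n+1)^C$ members and*

$$s^-\le\tau(0)\le s^+,\qquad s^+-s^-\le2^{\Theta-n}(n+1)^C.\tag{11}$$

**Proof** We have $D(X)<0$ on intervals deleted in step 2, and $D(X(s^+))\ge0$ if $s^+<1$. This gives the first part of (11).

On the remaining intervals, $-2\delta_n\le D(X)<2\delta_n$. Hence $s^+\le\tau(2\delta_n)$, and $s^-\ge\tau(-2\delta_n)$ if the list is non-empty. Define

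$$O(\delta)=\operatorname{Leb}\{t<\tau(\delta):D(X(t))\ge-\delta\},\qquad\Gamma(\delta)=\tau(\delta)-\tau(-\delta).$$

Then the list has at most $2^nO(2\delta_n)$ members, and $s^+-s^-\le\Gamma(2\delta_n)$. We claim that, uniformly in $\delta>0$,

$$O(\delta)/\delta^2\text{ is tame},\qquad\mathbb P\big(\Gamma(\delta)>\lambda\delta^2\big)\le\Lambda^C\lambda^{-c}\quad(\lambda\ge1).\tag{12}$$

Since $O,\Gamma\le1$, we may assume that $\delta$ is below a small constant.

By Proposition 1, $dX=b\,dt+\sigma\,d\beta$. Here $\beta$ is a Brownian motion on $\mathcal E$ with a fixed non-degenerate covariance, which we extend beyond time $1$. The variable $K=1+\sup|b|\le CR(1)^\kappa$ is tame.

Suppose $|D(x)|\le\delta$ and $6\delta/c_g\le r\le c_g$. By Assumption 2, there is a ball of radius $c_gr/2$, centred within distance $r$ of $x$, on which $D\ge2\delta$. Call it the *target at scale $r$*.

For the first claim, consider the successive times before $\tau(\delta)$ at which $D(X)\ge-\delta$, waiting $\delta^2/\sigma^2$ after each. At each such time, the next Brownian increment of this duration leads into the target at scale $6\delta/c_g$ with conditional probability at least $c$. If $K\delta\le\sigma^2$, the drift contributes at most $\delta$, so this event forces $\tau(\delta)$ to occur by the end of the wait. If $K\delta>\sigma^2$, then $O(\delta)/\delta^2\le K^2/\sigma^4$. In either case

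$$O(\delta)/\delta^2\le G/\sigma^2+K^2/\sigma^4,$$

where $G$ has a geometric tail.

For the second claim, first let $\lambda\le\delta^{-1/2}$. Start the Brownian part at $x=X(\tau(-\delta))$, assuming $\tau(-\delta)<1$. From any point within distance $r$ of $x$, it hits the target at scale $r$ before reaching distance $4r$ from $x$ with probability at least $c$. Apply this at the scales $r=4^j\cdot6\delta/c_g$. With probability at least $1-C\lambda^{-c}$, it hits $\{D\ge2\delta\}$ before reaching distance $\lambda^{1/4}\delta$.

By Markov's inequality, reaching that distance takes longer than $\lambda\delta^2$ with probability at most $C\sigma^{-2}\lambda^{-1/2}$. The drift over this time is at most $\delta$ unless $K>\delta^{-1/2}$, which has probability at most $\mathbb EK/\lambda$. This proves the claim for $\lambda\le\delta^{-1/2}$. It extends to $\lambda\le\delta^{-2}$ by monotonicity, with $c/4$ in place of $c$. For larger $\lambda$ the event is empty.

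Finally, apply (12) at $\delta=2^{-j}$, $j\ge0$. Use Lemma 1(b) for $O$, and a union bound with $\lambda=2^x(j+1)^{2/c}$ for $\Gamma$. Both functions increase with $\delta$, so there is a tame $\Theta'$ such that, for all $\delta>0$,

$$O(\delta)\le\Theta'\delta^2\log^C(e+1/\delta),\qquad\Gamma(\delta)\le2^{\Theta'}\delta^2\log^C(e+1/\delta).$$

Substituting $\delta=2\delta_n$ completes the proof. □

### 3.5 Restarting at the Crossing Time

A *line* is a sequence of epochs $e=1,2,\dots$, each with independent seeds and an independent cut-off $U_e$, uniform on $[1/2,1]$. The first starts from $u_0$, with upper level $z_1$. Epoch $e$ is retained up to time

$$L_e=\tau_e(0)\wedge U_e .$$

Running Algorithm 3 until $U_e\notin[s^-,s^+]$ decides whether an exit precedes the cut-off. If it does, evaluating $\xi$ at the exit within $(\xi(u_0)-z_A)/3$ identifies the barrier. The line ends on an exit through $z_A$ or $z_m$. After an exit through another level $z_i$, the upper level becomes $z_{i+1}$.

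The next epoch starts from $u_*=u_e(L_e)$, with $R_*=R_e(1)$. We must supply two kinds of access to this state.

*Low modes.* Round $n'$ of epoch $e$ gives an approximation of $X_e(s^-\wedge U_e)$. Its distance from $Pu_*$ is at most the computable number

$$2^{-n'/2}+CR_e(1)\,\omega(s^+-s^-).\tag{13}$$

Round $n$ of epoch $e+1$ uses the first $n'$ for which (13) is at most $2^{-n/2-1}$.

*Point values.* Iterating (8) gives

$$e^{-t\mathcal L}u_e(L_e)=e^{-(t+L_1+\dots+L_e)\mathcal L}u_0+\sigma\sum_{e'\le e}\sum_jY_j^{(e')}e^{-(t+L_{e'+1}+\dots+L_e)\mathcal L}\varphi_j(L_{e'}).\tag{14}$$

To evaluate this at $x$ within $2^{-k}$, first use Algorithm 3 to compute each $L_{e'}$ to $C(k+e+\log R_*)$ digits. This accuracy suffices by Lemma 2(iii). Then restrict each inner sum to its large sites and a set $S(\cdot,x,k+e+C)$.

Both rules are deterministic functions of the seeds and cut-offs of epochs $1,\dots,e$. A *query* asks for some $L_e$, or for a point value of some $u_e(t)$ or $u_e(L_e)$, within $2^{-k}$. We say that it requests $k\ge1$ digits.

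**Proposition 2** *Under Assumptions 1 and 2, the retained pieces of a line form a path with the law of the solution of (1) stopped at $\tau_A\wedge\tau_B$. Consider the cost of constructing its first $H$ epochs (or all of them, if there are fewer), and of answering adaptive queries about them which request at most $Q\ge1$ digits in total. This cost is tame with parameter $\Lambda=2HQ/\sigma$.*

**Proof** *The law.* We proceed by induction on $e$. By Proposition 1, given all earlier epochs, $u_e$ is a solution started from $u_{e-1}(L_{e-1})$. Given $U_e$, the time $L_e$ is a stopping time of $u_e$. The strong Markov property identifies the law of the concatenated path.

It also shows that the first $e-1$ retained pieces, followed by the whole of epoch $e$, form a solution over a time interval of length at most $e$. Assumption 1 therefore supplies the hypothesis of Proposition 1, and shows that $\sup_t\|u_e(t)\|_\eta$ is tame for $e\le H$. By (10), $\bar R=\max_{e\le H}R_e(1)$ is tame.

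Lemma 4 now applies, so the two access rules terminate and the induction continues. Let $\Theta$ be the maximum over $e\le H$ of the variables in Lemma 4, of $\bar R$, and of $\log_2(1/|\tau_e(0)-U_e|)$. It is tame, because $U_e$ is independent of $\tau_e(0)$.

*Loss of accuracy.* By (11) and (13), round $n$ of an epoch uses the low modes from a round

$$n'\le n+C\big(\Theta+\log(n+2)\big)$$

of the preceding epoch. It is essential here that the coefficient of $n$ is one. Iterating through at most $H$ epochs, the highest round $\bar n$ reached satisfies $\bar n\le n+CH(\Theta+\log(\bar n+2))$. Hence

$$\bar n\le C(n+H^2\Theta).\tag{15}$$

The results of rounds are stored, so no round is executed twice.

*Sizes of seeds.* Define the size of a seed at $j$ as

$$J=C_0\sum_{\text{probes}}(|j|+k+H)^{C_0}.$$

Choose $C_0$ so that $J$ bounds the total number of sites in the sets $S$ required by its probes, including those in (14).

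Call the seed of $(j,M)$ *fine* if it is not exceptional and $\rho_{j,M}\le c_0H^{-C_0}2^{-\gamma|j|/2}$. Conditioning on being non-exceptional multiplies probabilities by at most $2$. By Lemma 3, a fine seed has mean size at most $1/4$ if $c_0$ is small. It has a probe with probability at most $C2^{-\gamma|j|/2}$, so the Cauchy–Schwarz inequality gives

$$\|J\|_{L^q}\le\big(2q(|j|+H)\big)^C2^{-\gamma|j|/4q}\le(q\Lambda)^C .$$

Only seeds with $2^M\le2\bar R$ are used. For fixed $\bar M$, at most $(2^{\bar M}\Lambda)^C$ seeds with $M\le\bar M$ violate the inequality defining fineness. By Sect. 3.2, their sizes are tame with parameter $2^{\bar M}\Lambda$, as are the number, levels and sizes of the exceptional seeds. By Lemma 1(c), the seeds used which are not fine have tame number and tame total size.

*Counting the fine seeds.* Let $J_1,J_2,\dots$ be the sizes of the fine seeds in the order in which the computation draws them, continued by zeros if it stops. The next seed to be drawn is determined by what has already been revealed, and only its non-exceptional status is known. Thus each $J_i$ has conditional mean at most $1/4$ and is tame.

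By Burkholder's inequality, the conditionally centred sum of the first $x$ sizes has $L^q$ norm at most $\sqrt x\,(q\Lambda)^C$. Let $Z$ denote a tame variable which may change from line to line. Lemma 1(b) gives, for all $x$ simultaneously,

$$\sum_{i\le x}J_i\le x/4+Z\sqrt x\log^C(x+2),\qquad\max_{i\le x}J_i\le Z\log^C(x+2).\tag{16}$$

Consider any moment at which $x$ fine seeds have been drawn. By (16), every probe or query so far has needed the lengths $L_e$ to at most $Z\log^C(x+2)$ digits. The decisions at the ends of epochs need at most $C\Theta$ digits. By (11) and (15), no round beyond $Z\log^C(x+2)$ has been started. By Lemma 4, rounds and queries have together called at most $Z\log^C(x+2)$ sites.

Each fine seed was drawn because a probe, a round or a query called its site. Therefore

$$x\le x/4+Z\sqrt x\log^C(x+2)+Z\log^C(x+2).$$

This forces $x\le CZ^4$ throughout the computation.

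The number of seeds, their sizes and levels, the number of rounds, the list lengths and the requested numbers of digits are thus all tame. By Lemma 2(iv), the arithmetic is polynomial in these quantities, $\bar R$ and $\Lambda$. The cost of drawing the seeds is tame by Sect. 3.2 and Lemma 1. □

### 3.6 Exact MLS

---

**Algorithm 4** Exact multilevel splitting

Follow either scheme of Sect. 2.2, with these rules.

1. A particle at stage $i$ adds epochs to its ancestral line, as in Sect. 3.5, until $\xi$ leaves $(z_A,z_i)$.
2. Offspring share all the epochs of their parent, and use independent seeds and cut-offs afterwards.
3. A seed in a shared epoch is drawn when first needed, and is stored for all particles sharing that epoch.

Return $\hat p$.

---

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 4 terminates almost surely. Its particle system has exactly the law of idealised MLS, with either fixed splitting or fixed effort. In particular $\mathbb E\hat p=p$. If $T_1,T_2,\dots$ are the ages of the particles, its cost is at most*

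$$Z\sum_\iota(1+T_\iota)^C,\qquad\text{where}\quad\|Z\|_{L^q}\le\left(\frac{2qm\log_2(2N)}{\sigma}\right)^C\quad\text{for all }q\ge1 .$$

**Proof** The exit state of a particle is a function of the seeds and cut-offs of its ancestral epochs, whether or not these have yet been drawn. Given all such variables, its offspring use independent randomness. By Propositions 1 and 2 they are independent solutions started from that state. This is the idealised transition, which proves the assertion about the law.

For the cost, attach independent seeds and cut-offs to the nodes of the full $N$-ary tree of depth $m$. Both schemes use a subtree of it. Each of the $N^m$ leaves determines a line, which switches to the randomness of the next node whenever it crosses a level. Every such line has the law described in Sect. 3.5.

Let $\mathrm{Cost}(H)$ be the cost of computing the first $H$ epochs of a line from the beginning. By Proposition 2 and summation over $H$, the variable $\sup_H\mathrm{Cost}(H)/H^C$ is tame with parameter $2/\sigma$, for large enough $C$. Let $Z'$ be its maximum over the leaves. By (3), which requires no independence,

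$$\|Z'\|_{L^q}\le\big(2(q+m\log_2(2N))/\sigma\big)^C .$$

An epoch either ends at an exit or lasts at least $1/2$. A particle of age $T$ therefore has at most $2T+m$ epochs in its ancestry. Even if it recomputes its entire line from the stored seeds, it costs at most $CZ'(2T+m)^C$. Take $Z=C(2m)^CZ'$. There are finitely many particles, and their ages are finite by Assumption 2. □

Each age is bounded by the duration of one of the $N^m$ lines, which gives the following.

**Corollary 1** *If $\tau_A\wedge\tau_B$ has finite moments of all orders, so does the cost of Algorithm 4.*

**Remark 2** Since the laws agree, variance formulae and limit theorems for idealised MLS apply to Algorithm 4 without modification.

## 4 Illustrations

We verify the hypotheses for two equations, taking any $g$ which satisfies the geometric part of Assumption 2 and takes a value below $z_A$. Two observations serve for both.

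First, $\sup_{t\le T}\|z(t)\|_\eta$ is tame with parameter $2T$, by Fernique's theorem on unit time intervals. By (2), a tame bound on $u$ in one Hölder space gives a tame bound in any Hölder space of non-integer order less than one higher, below $\alpha$. For Assumption 1 it therefore suffices to bound a single Hölder norm of positive order.

Second, $\tau_A\wedge\tau_B$ has an exponential moment if there is a function $\mathcal V\ge0$ on states with the following properties.

(a) $\mathbb E[\mathcal V(u(t+1))\mid u(t)]\le\mathcal V(u(t))/2+C$.

(b) If $\mathcal V(u(0))\le K$ and $\|\sigma z\|_\infty\le K$ on $[0,h]$, with $h\le1$, then $|Pu(0)|$ and $|\partial_tP(u-\sigma z)|$ are bounded on $[0,h]$ in terms of $K$.

Indeed, by (a) the chain $(u(i))_{i\in\mathbb N}$ returns to a fixed sublevel set of $\mathcal V$ at times with uniformly exponential tails. Choose $x_*\in\mathcal E$ with $g(x_*)<z_A$. Starting from that set, consider the event that $\sigma z(t)$ stays within $\epsilon$ of $(t/h)(x_*-Pu(0))$ on $[0,h]$. Its probability is bounded below, by the Cameron–Martin theorem. For small $h$ and $\epsilon$, property (b) shows that $u(h)\in A$ on this event. Thus each return gives a fixed positive chance of hitting $A$ within unit time.

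### 4.1 The Allen–Cahn Equation

For any $d\ge1$, $\lambda>0$ and $\theta>d/2-1$, consider the scalar equation

$$du=\big[\Delta u+\lambda(u-u^3)\big]dt+\sigma\mathcal L^{-\theta/2}dW.\tag{17}$$

The difference $y=u-\sigma z$ satisfies $\partial_ty=\Delta y+\lambda(u-u^3)+\sigma z$. Where $y\ge C(1+\|\sigma z\|_\infty)$, the last two terms sum to at most $-cy^3$. The symmetric statement holds for negative $y$. The comparison principle gives

$$\|u(t)\|_\infty\le C\Big(1+\sup_{s\le t}\|\sigma z(s)\|_\infty\Big)+\min\big(\|u(0)\|_\infty,\,Ct^{-1/2}\big).$$

The mild equation then gives a tame Hölder bound, so Assumption 1 holds. The same display gives (a) and (b) with $\mathcal V(u)=\|u\|_\infty$.

The mean magnetisation $\xi(u)=\int_{\mathbb T}u$ is an admissible reaction co-ordinate. With $z_A$ near $-1$ and $z_m$ near $1$, the number $p$ is the probability of a phase reversal.

### 4.2 The Navier–Stokes Equation

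Let $d=d'=2$ and $\theta>1$, let $\lambda>0$, and let $F$ be a smooth force. Consider

$$du=\big[\Delta u+\Pi\big(F-\lambda\operatorname{div}(u\otimes u)\big)\big]dt+\sigma\Pi\mathcal L^{-\theta/2}dW.\tag{18}$$

Here $\alpha=\theta$, and we choose $\eta>1$. The noise has finite trace in $L^2$, so the usual energy identity holds (Kuksin and Shirikyan, 2012). Together with Poincaré's inequality it gives

$$\|u(t)\|_{L^2}^2+\int_0^t\|u\|_{L^2}^2\,ds\le\|u_0\|_{L^2}^2+Ct+\mathcal M_t,\qquad d\langle\mathcal M\rangle_t\le4\|u(t)\|_{L^2}^2dt,$$

where $\mathcal M$ is a martingale. The supremum of $\mathcal M-\langle\mathcal M\rangle/4$ has an exponential tail. Hence $\sup_{t\le T}\|u(t)\|_{L^2}$ is tame.

Put $\zeta=\sigma\operatorname{curl}z$, which is bounded since $\eta>1$, and $y=\operatorname{curl}u-\zeta$. Then

$$\partial_ty=\Delta y-\lambda u\cdot\nabla y-\lambda\operatorname{div}(u\zeta)+\zeta+\operatorname{curl}F .$$

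Test this with $y$, which has mean zero. The transport term vanishes, and

$$\tfrac{d}{dt}\|y\|_{L^2}^2\le C\big(1+\|\zeta\|_\infty^2\big)\big(1+\|u\|_{L^2}^2\big).$$

Thus $u$ has a tame bound in $H^1\subset L^8$, and $u\otimes u$ has one in $L^4$. The operator $e^{-t\mathcal L}\Pi\operatorname{div}$ maps $L^4$ to $C^{1/4}$ with norm at most $Ce^{-t/2}t^{-7/8}$. This gives a tame $C^{1/4}$ bound, and Assumption 1 follows.

Take $\mathcal V(u)=\|u\|_{L^2}^2$. The energy identity gives (a). Testing the equation for $v=u-\sigma z$ with $v$ gives

$$\tfrac{d}{dt}\|v\|_{L^2}^2\le C\big(1+\|\sigma z\|_\infty^4\big)\big(1+\|v\|_{L^2}^2\big).$$

Since $|\partial_tPv|\le C(1+\|u\|_{L^2}^2+\|\sigma z\|_\infty)$, this gives (b). An admissible reaction co-ordinate is the distance $|Pu-x_0|$ of the large scales from a reference flow $x_0$, with $z_A>0$.

**Corollary 2** *For (17) and (18), with any reaction co-ordinate as above, Algorithm 4 returns an unbiased estimate of $\mathbb P(\tau_B<\tau_A)$. It obeys the cost bound of Theorem 1, and its cost has finite moments of all orders.*

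## 5 Discussion

For a class of nonlinear SPDEs, we have shown that MLS can be carried out exactly as it is usually analysed, with splitting at the true hitting times. An infinite-dimensional hitting state is represented by a finite record, which the descendants of a particle extend as they need it.

The result concerns complexity. The exponents have not been optimised, the algorithm has not been implemented, and we do not claim that it is competitive with discretisation at moderate accuracy. It inherits the variance of idealised MLS, so a poor reaction co-ordinate remains poor. The ages in Theorem 1 may also be large if there are metastable states between $A$ and $B$.

Two restrictions are used substantially. The noise is additive and excites every mode in the range of $\Pi$ with algebraically decaying strength, which is what allows the nonlinearity to be absorbed into the means of Gaussian coefficients. The barriers depend on finitely many modes, which gives the Brownian scaling in Lemma 4. Multiplicative noise, and barriers defined by the supremum norm, would need further ideas.

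## References

Amrein M, Künsch HR (2011) A variant of importance splitting for rare event estimation: fixed number of successes. ACM Trans Model Comput Simul 21

Anzeletti L, Gerencsér M, Kremp H (2026) Overcoming the spatial order barrier for nonlinear SPDEs with additive space-time white noise. arXiv:2608.28727

Beskos A, Papaspiliopoulos O, Roberts GO (2006) Retrospective exact simulation of diffusion sample paths with applications. Bernoulli 12

Beskos A, Peluchetti S, Roberts GO (2012) $\varepsilon$-strong simulation of the Brownian path. Bernoulli 18

Blanchet J, Chen X, Dong J (2017) $\varepsilon$-strong simulation for multidimensional stochastic differential equations via rough path analysis. Ann Appl Probab 27

Blanchet J, Jin J, Liu H (2026) Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330

Blanchet J, Zhang F (2020) Exact simulation for multivariate Itô diffusions. Adv Appl Probab 52

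Bouchet F, Rolland J, Simonnet E (2019) Rare event algorithm links transitions in turbulent flows with activated nucleations. Phys Rev Lett 122

Bréhier C-E, Gazeau M, Goudenège L, Rousset M (2015) Analysis and simulation of rare events for SPDEs. ESAIM Proc Surv 48

Chen F, Chewi S, Rakhlin A, Zhang MS (2026) Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022

Davie AM, Gaines JG (2001) Convergence of numerical schemes for the solution of parabolic stochastic partial differential equations. Math Comp 70

Djurdjevac A, Gerencsér M, Kremp H (2024) Higher order approximation of nonlinear SPDEs with additive space-time white noise. arXiv:2406.03058

Ferrari PA, Fernández R, Garcia NL (2002) Perfect simulation for interacting point processes, loss networks and Ising models. Stoch Process Appl 102

Frazier M, Jawerth B (1990) A discrete transform and decompositions of distribution spaces. J Funct Anal 93

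Herrmann S, Zucca C (2019) Exact simulation of first exit times for one-dimensional diffusion processes. arXiv:1905.04883

Hodgson J, Johansen AM, Pollock M (2021) Unbiased simulation of rare events in continuous time. arXiv:2102.08057

Kahn H, Harris TE (1951) Estimation of particle transmission by random sampling. Natl Bur Stand Appl Math Ser 12

Kuksin S, Shirikyan A (2012) Mathematics of two-dimensional turbulence. Cambridge University Press

Pollock M, Johansen AM, Roberts GO (2016) On the exact and $\varepsilon$-strong simulation of (jump) diffusions. Bernoulli 22

Rhee C-H, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. Oper Res 63

Rolland J, Bouchet F, Simonnet E (2016) Computing transition rates for the 1-D stochastic Ginzburg–Landau–Allen–Cahn equation for finite-amplitude noise with a rare event algorithm. J Stat Phys 162
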